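# The complexity of switching-constrained control of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods for switching-constrained optimization compute stationary points, but they are compared by the function values they attain. We determine how hard it is to approach the global optimal value of a standard test problem, the $H^1$-regularized switching control of the heat equation. The equation and all weights are fixed, so only the desired state and the accuracy $\varepsilon$ are inputs. We show that this problem encodes arbitrary Boolean problems with $(\log\frac1\varepsilon)^{3-o(1)}$ variables. Under the Exponential Time Hypothesis, no algorithm therefore runs in time $\exp((\log\frac1\varepsilon)^{3-\delta})$ for any $\delta>0$. The same bound holds unconditionally for the size of linear relaxations. The exponent $3$ is sharp, since time $\exp(O(\log^3\frac1\varepsilon))$ suffices.

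**MSC:** 49M20, 68Q17, 90C26, 90C60.

## 1 Introduction

We study the switching-constrained optimal control problem

$$
\begin{aligned}
J(w;y_{\rm d}):=\tfrac12\|y-y_{\rm d}\|^2+\tfrac\alpha2\|w\|^2+\tfrac\beta2\|w'\|^2&\,\to\,\min\\
w=(u,v)&\,\in\,H^1(0,T;\mathbb R^2),\\
u(t)v(t)&\,=\,0,\qquad t\in[0,T].
\end{aligned}\tag{P}
$$

All norms are $L^2$-norms. The state $y=Sw$ solves

$$
\partial_ty-\Delta y=\tfrac1{10}\chi_{\Omega_u}u+\tfrac1{10}\chi_{\Omega_v}v
$$

on $\Omega:=(-1,1)^2$ with zero initial and Neumann data, where $\Omega_u$ and $\Omega_v$ are the left and right halves of $\Omega$. The rational numbers $T,\alpha,\beta>0$ are fixed.

Kanzow, Mehlitz, and Steck [9, Section 5.2.2] took this example from [5] to test their relaxation scheme. Their discretization has $2^{101}$ convex branches. They judge solvers by the function values attained, but regard the global minimum as out of reach and replace it by a heuristic estimate. This raises the question of how much work a guaranteed approximation of that minimum requires.

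When switching is free of charge, convexification and rounding approximate the infimum of many such problems arbitrarily well, see [7]. The derivative term in (P) rules this approach out. For binary controls with combinatorial constraints, convex relaxations and a branch-and-bound method were developed in [4]. Conditional limits on extended formulations appear in [3], where the hardness comes from general side constraints on the switching points. In (P), the feasible set and the quadratic part of the objective are fixed, so any hardness has to come from the desired state alone.

Put $L:=\log(1/\varepsilon)$. Our main result, Theorem 3.5, embeds the minimization of cubic polynomials in $L^{3-o(1)}$ Boolean variables into (P). It yields a lower bound of $\exp(L^{3-o(1)})$ for the running time of algorithms under the Exponential Time Hypothesis (Theorem 4.1). It yields the same bound for the size of linear relaxations without any hypothesis (Theorem 4.3). A matching algorithm shows that the exponent is sharp (Theorem 5.3). The three factors of $L$ count time scales, independent channels per scale, and bits per channel.

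Several ideas are borrowed. Carrying groups of variables along parallel lines is familiar from [12], and gadgets acting at separated energy scales from [10]. Vanishing moments are used to suppress long-range interactions as in [1]. Tight quasi-polynomial bounds caused by a hierarchy of scales also occur for hyperbolic graphs [11]. The passage to linear relaxations follows [2, 16]. The algorithm combines the known low numerical rank of parabolic systems [6, 13] with the trimming of a dynamic program [15]. The main contribution is the embedding.

Section 2 collects notation and an expansion of the tracking term. The embedding is constructed in Section 3, and the lower bounds are derived in Section 4. Section 5 treats sharpness and the discretized problem. Section 6 contains final remarks.

## 2 Notation and preliminaries

### 2.1 Basic notation

Logarithms have base $2$. Implicit constants depend only on $T,\alpha,\beta$. A *vector* is a finitely supported map $Y\colon\mathbb Z\to\mathbb R$, and $\mathbf 1_r$ is the unit vector at $r$. We use the symmetric bilinear form

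$$
\langle Y,Y'\rangle:=\sum_{r,r'}\gamma(r-r')Y_rY'_{r'},\qquad 
\gamma(x):=\int_0^1\!\!\int_0^1|x+a-b|^{-1/2}\,da\,db .
$$

We have $0<\gamma<3$. The Laplace representation of $x^{-1/2}$ and Jensen's inequality give

$$
\gamma(x)=\int_0^\infty \mathrm e^{-\lambda x}\varpi(\lambda)\,d\lambda\quad(x\ge2),\qquad \varpi(\lambda)\ge(\pi\lambda)^{-1/2}.\tag{1}
$$

Moreover, $|\gamma^{(Q)}(x)|\le Q!\,(x-1)^{-Q}\le(2Q/x)^Q$ for $x\ge2$. Let $\psi,\psi'$ be $Q$-th order differences, with step $h$, of vectors of $\ell^1$-norm at most $1$. By the mean value theorem,

$$
|\langle\psi,\mathbf 1_r\rangle|\le(2Qh/x)^Q,\qquad|\langle\psi,\psi'\rangle|\le(4Qh/x)^{2Q},\tag{2}
$$

provided the convex hulls of the two supports in question are at least $x\ge2$ apart.

### 2.2 The tracking term

Let $X$ be the feasible set of (P) and $\operatorname{val}(y_{\rm d})$ its infimum. Set $z:=u+v$ and $s:=u-v$. The switching constraint then reads $|z|=|s|$. The derivative of an $H^1$-function vanishes a.e. on its zero set, so

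$$
|w|=|z|,\qquad|w'|=|z'|\quad\text{a.e. for }w\in X.\tag{3}
$$

Let $A$ be the negative Neumann Laplacian and $\zeta:=\chi_{\Omega_u}-\chi_{\Omega_v}$. Then $Sw=S_1z+S_2s$, where

$$
(S_1z)(t):=\tfrac1{20}\int_0^tz(r)\,dr,\qquad (S_2s)(t):=\tfrac1{20}\int_0^t\mathrm e^{-(t-r)A}\zeta\,s(r)\,dr .
$$

The first function is constant in the space variable $\omega$ and the second is odd in $\omega_1$, so they are orthogonal. The operator $S_2$ extends to finite signed measures $\mu$, and

$$
\mathcal K(\mu):=\tfrac12\|S_2\mu\|^2=\tfrac12\iint K\,d\mu\,d\mu,\qquad K(t,t'):=\frac{\kappa(2T-t-t')-\kappa(|t-t'|)}{800}.
$$

Here $\kappa(0)=0$ and

$$
\kappa'(\theta)=(\zeta,\mathrm e^{-\theta A}\zeta)_{L^2(\Omega)}=\frac{32}{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}\mathrm e^{-\pi^2j^2\theta/4}.
$$

In particular, $K$ is Lipschitz, $K(T,\cdot)=0$, and $K(0,0)>0$. We write $K\mu:=\int K(\cdot,t')\,d\mu(t')$.

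**Lemma 2.1.** *Let $Y$ be supported in $\{0,\dots,N_0-1\}$. Put $m_r:=Y_r-Y_{r-1}$ and $t_r:=(r+1)\tau$, where $0<t_{N_0}\le T/2$. Then*

$$
\mathcal K\Big(\sum_rm_r\delta_{t_r}\Big)=\frac{\tau}{200}\Big(\|Y\|_2^2-\nu\langle Y,Y\rangle\Big)+O\big(\tau^2N_0^2\|m\|_1^2\big),\qquad\nu:=\frac{\sqrt\tau}{2\sqrt\pi}.
$$

*Proof.* Poisson summation gives $\kappa''(\theta)=-4(\pi\theta)^{-1/2}\sum_{j\in\mathbb Z}(-1)^j\mathrm e^{-j^2/\theta}$. Since $\kappa'(0)=4$,

$$
\kappa(\theta)=4\theta-\tfrac{16}{3\sqrt\pi}\theta^{3/2}+O(\theta^2).
$$

The measure $\mu:=\sum_r m_r\delta_{t_r}$ has total mass zero. By Taylor expansion at $2T$, the term $\kappa(2T-t-t')$ therefore contributes only to the remainder. Integration by parts in both variables gives

$$
\iint|t-t'|\,d\mu\,d\mu=-2\tau\|Y\|_2^2,\qquad\iint|t-t'|^{3/2}d\mu\,d\mu=-\tfrac34\tau^{3/2}\langle Y,Y\rangle .
$$

The claim follows. ∎

### 2.3 The computational problem

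Put $\varphi(\omega):=-\sin(\pi\omega_1/2)$. A *target* is a function

$$
y_{\rm d}(t,\omega)=a_1(t)+a_2(t)\varphi(\omega),\qquad\|y_{\rm d}\|\le1,
$$

where $a_1,a_2$ are rational step functions on a uniform partition of $(0,T)$. Its encoding length is $|y_{\rm d}|$. Given a target and $\varepsilon>0$, the task is to compute $\operatorname{val}(y_{\rm d})$ up to the error $\varepsilon$. Running times count deterministic bit operations.

The *Exponential Time Hypothesis* (ETH) of [8] asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$.

## 3 The embedding and its properties

Throughout this section, $k$ is a sufficiently large integer, and

$$
n:=k^2(k-1),\qquad B:=k^2,\qquad D:=2000k,
$$

$$
Q_1:=\lceil k\log^2k\rceil,\qquad Q_0:=\lceil k\log^4k\rceil,\qquad P:=\lceil k\log^6k\rceil .
$$

Thus $Q_0+D\le P\le B/17$. Let $\mathfrak F_k$ be the set of polynomials of degree at most $3$ in $n$ variables with integer coefficients of modulus at most $2^k$. We pass from $f\in\mathfrak F_k$ to interacting blocks, then to point masses, and finally to controls.

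### 3.1 Links

We first construct pairs of vectors that interact with each other and with almost nothing else. Fix $Q\in\{Q_0,Q_1\}$ and integers $o$ and $1\le h\le k^{4k}$. Put $H:=kBh$, and consider finitely many *slots*

$$
\Sigma_i:=o+h\big(iB+\{0,\dots,Q+D-1\}\big).
$$

A *link* joins two slots $\Sigma_i,\Sigma_{i'}$ with $1\le|i-i'|\le k$ and has one *end* at each of them. Distances to slots refer to their convex hulls.

**Lemma 3.1.** *Let a set of links be given, with at most five ends at each slot. For each slot, let at most $101k$ rational test vectors of $\ell^1$-norm at most $k^{2Q}$ be given. In time polynomial in $k$ and the size of these data, one can compute for each end $e$ a vector $\psi_e$, supported in its slot, such that:*

*(a) $|\langle\psi_e,\psi_{e'}\rangle-1|\le2^{-Q}$ for the two ends of a link, and $|\langle\psi_e,\psi_{e'}\rangle|\le2^{-Q}$ for ends of different links;*

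*(b) $|\langle\psi_e,Y\rangle|\le2^{-Q}$ for every test vector $Y$ of the slot of $e$;*

*(c) $\|\psi_e\|_1\le k^{2Q}$, and $|\langle\psi_e,\mathbf 1_r\rangle|\le(12H/x)^Q$ if $r$ has distance $x\ge2$ from that slot.*

*All entries are multiples of $2^{-\lceil10Q\log k\rceil}$.*

*Proof.* We treat the links one after another. Consider a link between $\Sigma_i$ and $\Sigma_{i'}$ with $i<i'$. For a polynomial $g$ of degree less than $D$, write the coefficients of $(1-Z)^Qg(Z)$ into $\Sigma_{i'}$ from left to right, and into $\Sigma_i$ from right to left.

We require each of these two vectors to be $\langle\cdot,\cdot\rangle$-orthogonal to the test vectors of its slot. We also require orthogonality to all earlier vectors whose slot index differs from its own by at most $50k$. These are at most $2(101k+505k)<D$ homogeneous linear conditions. Hence there is a solution $g$ whose coefficient vector has $\ell^1$-norm $1$.

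Let $x_0\in[2,H]$ be the distance of the two slots. By (1), the two vectors have the product

$$
G=\int_0^\infty\mathrm e^{-\lambda x_0}(1-\mathrm e^{-\lambda h})^{2Q}g(\mathrm e^{-\lambda h})^2\varpi(\lambda)\,d\lambda .
$$

Put $\delta:=Qh/H=Q/k^3$ and restrict the integral to $\delta\le\lambda h\le2\delta$. There we have $\mathrm e^{-\lambda x_0}\ge\mathrm e^{-2Q}$, $1-\mathrm e^{-\lambda h}\ge\delta/2$, and $\varpi\ge1/2$.

The variable $Z=\mathrm e^{-\lambda h}$ runs through a subinterval of $[0,1]$ of length at least $k^{-3}$. Lagrange interpolation at $D$ equidistant points shows that $1\le D(2Dk^3)^D\max|g|$ on this interval. Since $|g'|\le D$, we have $|g|\ge2^{-O(k\log k)}$ on a subinterval of length $2^{-O(k\log k)}$. Using $|dZ|\le h\,d\lambda$ and $Q\ge k\log^2k$, we obtain

$$
G\ge\Big(\frac{\delta}{2\mathrm e}\Big)^{2Q}2^{-O(k\log k)}\ge\Big(\frac\delta{5.5}\Big)^{2Q}.
$$

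Replace $g$ by $G^{-1/2}g$. The product of the two vectors becomes $1$, and the coefficients of $g$ have $\ell^1$-norm at most $(6/\delta)^Q$. Now (c) follows from (2) and $12/\delta\le k^2$. Slots whose indices differ by more than $50k$ are at least $50H$ apart. For vectors in such slots, (2) gives the bound $(24/50)^{2Q}\le2^{-Q}$. The other cases of (a) and (b) were imposed.

For the computation, approximate the coefficients of the linear conditions within $k^{-10Q}$ and find an exact rational null vector. Then round the coefficients of $G^{-1/2}g$ to the stated precision. The vectors remain exact $Q$-th differences, and the bound $(6/\delta)^Q$ remains valid. The imposed equations hold up to $k^{-7Q}$. Errors do not accumulate, because every step refers to vectors that have already been rounded. ∎

### 3.2 From Boolean variables to blocks

The $p$-th *block* is the set $pB+\{0,\dots,P-1\}$. A *block problem* has finitely many blocks $p=0,1,\dots$, each with a finite set of states $\{0,1,\dots\}$. In state $x_p$, block $p$ has a vector $Y_p(x_p)$ supported in it and a cost $\vartheta_p(x_p)$. The energy of a configuration $x=(x_p)_p$ is

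$$
\mathcal E(x):=\sum_p\vartheta_p(x_p)-\langle Y(x),Y(x)\rangle,\qquad Y(x):=\sum_pY_p(x_p).
$$

**Lemma 3.2.** *For every $f\in\mathfrak F_k$, there are a block problem and configurations $x^\xi$, $\xi\in\{0,1\}^n$, such that*

$$
\mathcal E(x^\xi)=f(\xi)+O(2^{-k}),\qquad\min\mathcal E\ge\min_{\{0,1\}^n}f-O(2^{-k}).
$$

*Only the costs depend on $f$. The numbers of blocks and states, the moduli of the costs, the norms $\|Y_p(x_p)\|_1$, and a common denominator of the entries of the vectors are at most $2^{O(k\log^5k)}$.*

*Proof.* Split the variables into groups $(j,a)$ of size $k$, where $1\le j<k$ and $0\le a<k$. Code the value of a group as an integer below $2^k$. Number the triples of distinct groups by $c=0,\dots,\bar c-1$. Write $f=\sum_cf_c$, where $f_c$ depends only on triple $c$ and $\sum_c\max|f_c|\le(n+1)^32^k\le4^{k-1}$.

*Wires.* Put $h_j:=k^{4j}$ and use the blocks $0\le p<\bar c\,h_k$. For $1\le j\le k$, the *wire* $(j,i)$ consists of all $p$ with

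$$
p\equiv j\pmod k,\qquad\lfloor p/h_j\rfloor=i .
$$

The wires partition the blocks. For $j<k$, the wire $(j,i)$ belongs to the group $(j,i\bmod k)$, and the states of its blocks are the values of that group. The states of the blocks of wire $(k,c)$ are the values of triple $c$, coded as integers below $8^k$.

*Short links.* Give block $p$ the slot $pB+\{0,\dots,Q_0+D-1\}$. Link $p$ and $p+k$ whenever they lie in the same wire. For each triple $c$ and each of its groups $(j,a)$, choose a block $p$ of that group with $\lfloor p/h_k\rfloor=c$. Link it to $p-j$, which lies in wire $(k,c)$. Every block carries at most five ends.

*Long links.* For $j<k$, give wire $(j,i)$ the *level-$j$ slot*

$$
jB+h_j\big(iB+\{0,\dots,Q_1+D-1\}\big).
$$

Since $k$ divides $h_j/B$, each of its points equals $pB$ for a block $p$ of that wire. Link the slots of the wires $(j,i)$ and $(j,i+k)$.

Each end $e$ has a *home block*. For a short link, this is the block of its slot. For a long link, it is the first block of its wire. Let $x[e]$ be the state of the home block, with one exception: at the triple's end of a link between a triple and a group, $x[e]$ is the corresponding component of that state.

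Call a link $\{e,e'\}$ *balanced* if $x[e]=x[e']$. All links are balanced exactly when all states stem from a single assignment $\xi$. This defines $x^\xi$.

*Vectors of the ends.* Apply Lemma 3.1 with $Q=Q_1$ to the levels $j=k-1,\dots,1$, in this order. For $j'>j$, the gaps between level-$j'$ slots are at least $h_{j'}B/2$. Hence at most one of them is within distance $h_{j'}B/8$ of a given level-$j$ slot. The vectors of these nearby slots, at most $2k$ in total, serve as test vectors. All other slots of higher level have distance at least $k^3H/8$, where $H=kBh_j$. For them, (c) bounds the product by $k^{2Q_1}(96/k^3)^{Q_1}\le2^{-Q_1}$. Thus (a) holds for the long links of all levels jointly.

Next, apply Lemma 3.1 with $Q=Q_0$ and $h=1$ to the short links. The test vectors of block $p$ are the $\mathbf 1_{p'B}$ with $|p'-p|\le50k$. By (b) and (c),

$$
|\langle\psi_e,\mathbf 1_{p'B}\rangle|\le2^{-Q_0}\quad\text{for all short ends $e$ and all }p'.\tag{4}
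$$

*Energy.* Put $R_1:=2^k$. The integer $R_0$ is chosen below. Define $Y(x):=Y^{\rm S}+Y^{\rm L}$ by

$$
Y^{\rm S}:=R_0\sum_{e\text{ short}}x[e]\,\psi_e,\qquad Y^{\rm L}:=R_1\sum_px_p\sum_{e\text{ long}}\psi_e(pB)\,\mathbf 1_{pB}.
$$

The restriction of $Y(x)$ to block $p$ depends only on $x_p$, as required. Charge $f_c$ to the first block of wire $(k,c)$. For each end $e$, charge $R^2(1+\langle\psi_e,\psi_e\rangle)x[e]^2$ to its home block, with $R=R_0$ for short links and $R=R_1$ for long links.

Let $\mathcal E^{\rm L}$ be the sum of the $f_c$, the charges of the long links, and $-\langle Y^{\rm L},Y^{\rm L}\rangle$. There are $2^{O(k\log k)}$ ends, so $|\mathcal E^{\rm L}|$ and $\|Y^{\rm L}\|_1$ are at most $2^{O(k\log^3k)}$. Choose $R_0=2^{O(k\log^3k)}$ such that $R_0^2\ge|\mathcal E^{\rm L}|+4^k$ for all $x$ and $f$. By (a) and (4),

$$
\mathcal E=\mathcal E^{\rm L}+R_0^2\sum_{\{e,e'\}\text{ short}}(x[e]-x[e'])^2+O\big(2^{O(k\log^3k)-Q_0}\big).
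$$

If a short link is unbalanced, then $\mathcal E\ge4^k-1>\max f$. Otherwise the states are constant on each wire, so $Y^{\rm L}=R_1\sum_{e\text{ long}}x[e]\psi_e$. Then (a) gives

$$
\mathcal E^{\rm L}=\sum_cf_c+4^k\sum_{\{e,e'\}\text{ long}}(x[e]-x[e'])^2+O\big(2^{O(k\log k)-Q_1}\big).
$$

An unbalanced long link again implies $\mathcal E>\max f$. In the remaining case, $x=x^\xi$ for some $\xi$, and $\mathcal E=f(\xi)+O(2^{-k})$. ∎

### 3.3 From blocks to point masses

A block chooses $P$ entries simultaneously. We now enforce such choices using only the leading term $\|Y\|_2^2$ of Lemma 2.1.

A *node problem* has nodes $r=0,\dots,N_0$, each with a finite list of entries. An entry $\ell$ has a mass $m(\ell)$ and two costs $c^0(\ell),c^1(\ell)$. A *selection* $\sigma$ picks one entry per node, which gives masses $m_r$. It is *neutral* if $\sum_rm_r=0$. In this case, put $Y_r:=\sum_{r'\le r}m_{r'}$ and

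$$
\mathcal F^0(\sigma):=\sum_{\ell\in\sigma}c^0(\ell)+\|Y\|_2^2,\qquad\mathcal F^1(\sigma):=\sum_{\ell\in\sigma}c^1(\ell)-\langle Y,Y\rangle .
$$

**Lemma 3.3.** *For the block problem of Lemma 3.2, there are a node problem and neutral selections $\sigma(x)$ such that*

$$
\mathcal F^0(\sigma(x))=0,\qquad\mathcal F^1(\sigma(x))=\mathcal E(x)+O(2^{-k}).
$$

*Every other neutral selection satisfies $\mathcal F^0\ge1$. Only the costs depend on $f$. The number of entries, the moduli of all data, and a common denominator of the masses are at most $2^{O(P)}$.*

*Proof.* Consider one block, with local indices $r$. Put

$$
b_r:=\tbinom{P-1}r,\qquad U_r:=(-1)^rb_r,\qquad d_r:=\tbinom{P-2}{r-1}\big/\tbinom Pr .
$$

For any vector $Y$, write $\rho_r:=Y_r/U_r$ for $0\le r<P$, and $m_r:=Y_r-Y_{r-1}$. For $0<r<P$, we have $(-1)^rm_r=b_r\rho_r+b_{r-1}\rho_{r-1}$ and $b_r+b_{r-1}=\binom Pr$. Hence

$$
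b_r\rho_r^2+b_{r-1}\rho_{r-1}^2-\frac{m_r^2}{\binom Pr}=\frac{b_rb_{r-1}}{b_r+b_{r-1}}(\rho_r-\rho_{r-1})^2 .
$$

Multiply by $\binom{P-2}{r-1}$ and sum. Pascal's rule gives

$$
\Psi(Y):=\sum_{r=0}^{P-1}Y_r^2-\sum_{r=1}^{P-1}d_rm_r^2=\sum_{r=1}^{P-1}\tbinom{P-2}{r-1}\frac{b_rb_{r-1}}{b_r+b_{r-1}}(\rho_r-\rho_{r-1})^2.\tag{5}
$$

All weights on the right are at least $1/2$, and $\Psi$ does not change when a multiple of $U$ is added to $Y$. Denote the copies of $U$ and $\Psi$ in block $p$ by $U^p$ and $\Psi_p$.

Let the integer $W=2^{O(k\log^5k)}$ bound the quantities in Lemma 3.2. Put $R:=7PW^2$ and

$$
\hat Y_p(a):=Y_p(a)+Ra\,U^p
$$

for each state $a$ of block $p$. Each of the nodes $pB+r$, $0\le r\le P$, receives one entry per state $a$. Its mass $m$ is the increment of $\hat Y_p(a)$ at that node. The nonzero costs are $c^0:=-d_rm^2$ for $0<r<P$ and, for $r=0$,

$$
c^0:=-\Psi_p(Y_p(a)),\qquad c^1:=\vartheta_p(a)+\langle\hat Y_p(a),\hat Y_p(a)\rangle-\langle Y_p(a),Y_p(a)\rangle .
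$$

Every other node has a single entry with zero mass and zero costs.

Consider a neutral selection that picks the state $x_{p,r}$ at node $pB+r$. Then

$$
\mathcal F^0=\sum_p\Psi_p(Y)+\sum_{r\text{ in no block}}Y_r^2-\sum_p\Psi_p(Y_p(x_{p,0})).
$$

The last sum is at most $W^3$. Suppose that $\mathcal F^0<1$. Then $|Y_r|\le W^2$ outside the blocks, and (5) gives $|\rho_r-\rho_{r-1}|\le2W^2$ in each block.

Fix a block and consider the numbers $(-1)^rm_r/\binom Pr$ for $0\le r\le P$. For $0<r<P$, they are convex combinations of $\rho_{r-1}$ and $\rho_r$. For $r=0$ and $r=P$, they are within $W^2$ of $\rho_0$ and $\rho_{P-1}$, respectively. So all of them are within $2PW^2$ of $\rho_0$. By the definition of the masses, the $r$-th number is also within $W$ of $Rx_{p,r}$. Since $R>4PW^2+2W$, the integer $x_{p,r}=:x_p$ does not depend on $r$.

For any configuration $x$, let $\sigma(x)$ be the selection with $x_{p,r}=x_p$. It is neutral, with $Y=\sum_p\hat Y_p(x_p)$ and $\mathcal F^0=0$. Moreover,

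$$
\mathcal F^1-\mathcal E(x)=-\sum_{p\ne p'}\big(\langle\hat Y_p,\hat Y_{p'}\rangle-\langle Y_p,Y_{p'}\rangle\big).
$$

The vector $U^p$ is a $(P-1)$-th difference of a unit vector, and distinct blocks are at least $16P$ apart. By (2), $|\langle U^p,\mathbf 1_r\rangle|\le8^{1-P}$ for $r$ in any other block. Since $\|U^p\|_1\le2^P$, the displayed sum has modulus at most $(PW)^{O(1)}4^{-P}=O(2^{-k})$. ∎

### 3.4 From point masses to controls

Choose an integer $V=2^{O(P)}$ with $V\ge4^k$, independently of $f$. It is to bound the number of entries, the moduli of the masses, their common denominator, and the sum of the moduli of all costs. Put $M:=8V$. We write $O^*(\cdot)$ for bounds up to a factor $V^{O(1)}$.

From now on, a selection may be *any* set of entries, with node masses

$$
m_r:=\sum_{\ell\in\sigma,\ \ell\text{ at node }r}(M+m(\ell))-M .
$$

This agrees with the previous definition if exactly one entry is picked at $r$. Otherwise $|m_r|\ge M/2$, and a neutral selection has $\mathcal F^0\ge M^2/8-V\ge1$. Thus Lemma 3.3 remains valid.

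Let $\tau:=V^{-C}$ for a large integer constant $C$, and $t_r:=(r+1)\tau$. For the entries $\ell$ of node $r$, choose intervals $I_\ell\subset[t_r,t_r+\tau^2]$ whose lengths and gaps equal $\tau^2/(2V)$. Let $\phi_\ell$ be the cubic B-spline with equidistant knots, support $I_\ell$, and integral $1$. It is nonnegative, unimodal, and of class $C^2$. Define

$$
z^\circ:=\tfrac12\sum_\ell(M+m(\ell))\phi_\ell,\qquad s_\sigma:=-z^\circ+\sum_{\ell\in\sigma}(M+m(\ell))\phi_\ell,\qquad\mu^\circ:=-z^\circ+M\sum_r\delta_{t_r}.
$$

Since $|s_\sigma|=z^\circ$, the pair $(z^\circ,s_\sigma)$ defines a control $w_\sigma\in X$. It assigns the selected bumps to $u$ and all other bumps to $v$.

Let $q$ be the continuous function that equals

$$
\frac\tau{200}\cdot\frac{c^0(\ell)+\nu c^1(\ell)}{M+m(\ell)}\quad\text{on }I_\ell,
$$

vanishes at $0$ and $T$, and is affine on the remaining intervals. With $\|z\|_E^2:=\|S_1z\|^2+\alpha\|z\|^2+\beta\|z'\|^2$, put

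$$
\Phi(w):=\tfrac12\|z-z^\circ\|_E^2+\mathcal K(s-\mu^\circ)+\int_0^Tq\,(s+z^\circ)\,dt,\qquad\eta_0:=\frac{\tau\nu}{200}.
$$

**Lemma 3.4.** *If $C$ is large enough, then*

$$
\Phi(w_{\sigma(x^\xi)})=\eta_0\big(f(\xi)+O(2^{-k})\big),\qquad\inf_X\Phi\ge\eta_0\big(\min f-O(2^{-k})\big).
$$

*Proof.* Put $\mu_\sigma:=s_\sigma-\mu^\circ$. As $K$ is Lipschitz, concentrating each bump at its point $t_r$ changes $\mathcal K(\mu_\sigma)$ by $O^*(\tau^2)$. For neutral $\sigma$, Lemma 2.1 therefore gives

$$
\Phi(w_\sigma)=\frac\tau{200}\mathcal F^0(\sigma)+\eta_0\mathcal F^1(\sigma)+O^*(\tau^2).\tag{6}
$$

Since $\eta_0$ has order $\tau^{3/2}$, the first claim follows from Lemmas 3.2 and 3.3.

Let $w\in X$ be arbitrary and put $\delta:=\|z-z^\circ\|_\infty$. By the Sobolev embedding, $\frac12\|z-z^\circ\|_E^2\ge c_0\delta^2$ for a constant $c_0>0$. The set $I_\ell\cap\{z^\circ>\delta\}$ is an interval on which $|s|=z>0$, so the continuous function $s$ has a fixed sign there. Select $\ell$ if this interval is nonempty and the sign is positive. Outside these intervals, $z^\circ\le\delta$ and $|s|\le2\delta$. The resulting selection $\sigma$ thus satisfies

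$$
\|s-s_\sigma\|_\infty\le3\delta .
$$

Suppose first that $\sigma$ is neutral. Then $\mu_\sigma$ has total mass zero and is supported in an interval of length $O^*(\tau)$. Hence $\|K\mu_\sigma\|_\infty=O^*(\tau)$. Also $\|q\|_\infty=O^*(\tau)$. By convexity of $\mathcal K$,

$$
\Phi(w)\ge\Phi(w_\sigma)+c_0\delta^2-O^*(\tau)\delta\ge\Phi(w_\sigma)-O^*(\tau^2).
$$

If $\sigma=\sigma(x)$ for some $x$, the desired bound follows from (6) and Lemmas 3.2 and 3.3. Otherwise $\mathcal F^0\ge1$ and $\mathcal F^1=O^*(1)$, so $\Phi(w)\ge\tau/400\ge\eta_04^k$.

Suppose next that $\sigma$ is not neutral. Its total mass then has modulus at least $1/V$, whence $\mathcal K(\mu_\sigma)\ge\frac12K(0,0)V^{-2}-O^*(\tau)$. On the other hand,

$$
\mathcal K(\mu_\sigma)\le2\mathcal K(s-\mu^\circ)+2\mathcal K(s-s_\sigma)=O\big(\mathcal K(s-\mu^\circ)+\delta^2\big).
$$

The integral in $\Phi$ is $O^*(\tau)(1+\delta)$. Thus $\Phi(w)\ge c_1V^{-2}-O^*(\tau)\ge\eta_04^k$ for a constant $c_1>0$. ∎

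We can now state the main result.

**Theorem 3.5.** *For every sufficiently large $k$, there are a rational number $\eta\ge2^{-O(k\log^6k)}$ and controls $w^\xi\in X$, $\xi\in\{0,1\}^n$, with $\|w^\xi\|_{H^1}\le1$ and the following property. Given $f\in\mathfrak F_k$, one can compute $\eta$, a target $y_f$, and a rational number $c_f$ in time $2^{O(k\log^6k)}$ such that*

$$
|J(w^\xi;y_f)-c_f-\eta f(\xi)|\le\frac\eta k\quad\text{for all }\xi,\qquad\Big|\operatorname{val}(y_f)-c_f-\eta\min_{\{0,1\}^n}f\Big|\le\frac\eta k .
$$

*Proof.* By (3), the quadratic parts of $J$ and $\Phi$ agree on $X$. The linear part of $\Phi$ is $-\int(g_1z+g_2s)\,dt$, where

$$
g_1:=S_1^*S_1z^\circ+\alpha z^\circ-\beta(z^\circ)'',\qquad g_2:=K\mu^\circ-q .
$$

Both functions vanish at $T$ and have Lipschitz constants $2^{O(P)}$.

We have $A\varphi=\lambda_1\varphi$ with $\lambda_1=\pi^2/4$, and $(\zeta,\varphi)_{L^2(\Omega)}=8/\pi$. For $y_{\rm d}=a_1+a_2\varphi$, this gives

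$$
(Sw,y_{\rm d})=\int_0^T\Big(\frac{z(t)}5\int_t^Ta_1(r)\,dr+\frac{2s(t)}{5\pi}\int_t^T\mathrm e^{-\lambda_1(r-t)}a_2(r)\,dr\Big)dt .
$$

Choosing $a_1:=-5g_1'$ and $a_2:=\frac{5\pi}2(\lambda_1g_2-g_2')$, we obtain

$$
J(w;y_{\rm d})=\Phi(w)-\Phi(0)+\tfrac12\|y_{\rm d}\|^2\qquad(w\in X).\tag{7}
$$

Now replace $a_1,a_2$ by their averages on a uniform partition of mesh size $\varsigma$, rounded to accuracy $\varsigma$. The time derivatives of $(Sw(t),1)_{L^2(\Omega)}$ and $(Sw(t),\varphi)_{L^2(\Omega)}$ have $L^2$-norm $O(\|w\|)$. Hence (7) holds for the new $y_{\rm d}$ up to an error of $2^{O(P)}\varsigma\|w\|$.

The controls $w_\sigma$, and all $w$ with $J(w;y_{\rm d})\le J(0;y_{\rm d})$, have $H^1$-norm at most $2^{O(P)}$. A suitable $\varsigma=2^{-O(P)}$ makes the error smaller than $2^{-k}\eta_0$ for all of them. Lemma 3.4 now gives both estimates. Here $w^\xi:=w_{\sigma(x^\xi)}$, and $\eta$ and $c_f$ are sufficiently accurate rational approximations of $\eta_0$ and $\frac12\|y_{\rm d}\|^2-\Phi(0)$.

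Since $J(\lambda w;\lambda y_{\rm d})=\lambda^2J(w;y_{\rm d})$, a scaling by a rational $\lambda=2^{-O(P)}$, independent of $f$, ensures $\|y_f\|\le1$ and $\|w^\xi\|_{H^1}\le1$.

Finally, the vectors of Lemma 3.1 and all masses are computed exactly. The other $2^{O(P)}$ numbers are needed only to accuracy $2^{-O(P)}$. They are given by explicit algebraic expressions, the series for $\kappa$, and integrals of functions with Lipschitz constants $2^{O(P)}$. Truncation and Riemann sums provide them in time $2^{O(P)}$. ∎

## 4 Lower bounds

### 4.1 Arbitrary algorithms

**Theorem 4.1.** *Assume ETH. Then no algorithm computes $\operatorname{val}(y_{\rm d})$ up to the error $\varepsilon=2^{-L}$, for all targets and all large $L$, in time*

$$
2^{O(L^3/\log^{19}L)}\,|y_{\rm d}|^{O(1)} .
$$

*Proof.* Take a 3-SAT formula with $n_0$ variables and no repeated clauses. Choose the least $k$ with $k^2(k-1)\ge n_0$. The number of violated clauses is a polynomial $f\in\mathfrak F_k$. By Theorem 3.5, knowing $\operatorname{val}(y_f)$ up to $\eta/4$ decides whether $\min f=0$ or $\min f\ge1$. This requires $L=O(k\log^6k)$, and $|y_f|\le2^{O(k\log^6k)}$. The total time would be $2^{O(k^3/\log k)}=2^{o(n_0)}$, contradicting ETH. ∎

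Since $\operatorname{val}(y_{\rm d})\le1/2$, a relative error $\varepsilon$ implies an absolute error of at most $\varepsilon$. Under ETH, (P) therefore has no fully polynomial approximation scheme.

### 4.2 Linear relaxations

The controls $w^\xi$ do not depend on $f$. This allows us to dispense with ETH for the following class of methods.

**Definition 4.2.** A *linear relaxation of accuracy $\varepsilon$* consists of a polyhedron $\Pi$, a point $\iota(w)\in\Pi$ for each $w\in X$ with $\|w\|_{H^1}\le1$, and an affine function $\Lambda_{y_{\rm d}}$ for each target, such that

$$
|\Lambda_{y_{\rm d}}(\iota(w))-J(w;y_{\rm d})|\le\varepsilon,\qquad\inf_\Pi\Lambda_{y_{\rm d}}\ge\operatorname{val}(y_{\rm d})-\varepsilon .
$$

Its *size* is the number of inequalities describing $\Pi$.

The dimension of $\Pi$ is unrestricted, and $\iota$ and $\Lambda_{y_{\rm d}}$ need not be computable.

**Theorem 4.3.** *There is $c>0$ such that, for all large $L$, every linear relaxation of accuracy $2^{-L}$ has size at least $2^{cL^3/\log^{18}L}$.*

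*Proof.* We use the Main Lemma of Razborov [14]. Consider pairs of $l$-element subsets of a set with $4l-1$ elements. Let $\mathbb P_0$ be uniform on the disjoint pairs, and $\mathbb P_1$ uniform on the pairs with exactly one common element. The lemma provides $c'>0$ such that, for large $l$, every product set $\mathcal R$ of pairs satisfies

$$
\mathbb P_1(\mathcal R)\ge c'\,\mathbb P_0(\mathcal R)-2^{-c'l}.\tag{8}
$$

Choose $k=\Theta(L/\log^6L)$ with $2^{-L}\le\eta/k$, and put $l:=\lfloor(n+1)/4\rfloor$. Identify subsets with vectors in $\{0,1\}^n$. Apply Theorem 3.5 to $f_a(\xi):=(1-a\cdot\xi)^2$ for each subset $a$. Given a relaxation of size $r$, the affine function

$$
\tilde\Lambda_a:=(\Lambda_{y_{f_a}}-c_{f_a})/\eta+2/k
$$

is nonnegative on $\Pi$. The matrix $\mathbf M_{a\xi}:=\tilde\Lambda_a(\iota(w^\xi))$ satisfies

$$
f_a(\xi)\le\mathbf M_{a\xi}\le f_a(\xi)+4/k .
$$

By Farkas' lemma, each $\tilde\Lambda_a$ is, on $\Pi$, a nonnegative combination of the $r$ slack functions and the constant $1$. So $\mathbf M$ is a sum of $r+1$ nonnegative matrices of rank at most one, each with entries at most $n^2+1$. Decomposing both factors into level sets writes each summand as a mixture of indicators of product sets, of total weight at most $n^2+1$. Now (8) gives

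$$
4/k\ge\mathbb E_1\mathbf M\ge c'\,\mathbb E_0\mathbf M-(r+1)(n^2+1)2^{-c'l}.
$$

Since $\mathbb E_0\mathbf M\ge1$, we obtain $r\ge2^{\Omega(k^3)}$. ∎

## 5 Sharpness of the exponent

Let $X_N$ be the set of continuous controls that are piecewise affine on the grid of mesh size $h:=T/N$ and satisfy the switching constraint at the grid points. This is the control discretization of [9]. We keep the state equation exact and denote the optimal value over $X_N$ by $\operatorname{val}_N$.

For targets, $J(0;y_{\rm d})\le1/2$. Hence only controls with bounded $H^1$-norm matter, and these satisfy $\|w\|_\infty\le\varrho$ for a constant $\varrho$. Let $X_N^0$ be the finite set of all $w\in X_N\cap X$ with nodal values in $h^2\mathbb Z^2\cap[-\varrho,\varrho]^2$.

**Lemma 5.1.** *Uniformly over all targets, the numbers $\operatorname{val}$, $\operatorname{val}_N$, and $\min_{X_N^0}J$ differ by $O(N^{-1/2})$.*

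*Proof.* Let $w\in X\cup X_N$ satisfy $J(w;y_{\rm d})\le1/2$. Its consecutive nodal values differ by at most some $\delta=O(\sqrt h)$. Apply $a\mapsto\operatorname{sign}(a)\max(|a|-\delta,0)$ to all nodal components and interpolate linearly. This does not increase $\|w'\|$, and it changes $w$ by $O(\sqrt h)$ uniformly.

If a component is still nonzero at some node, then it was nonzero at the neighboring nodes as well. The other component therefore vanishes at this node and its neighbors, so the interpolant lies in $X$.

Rounding the nodal values toward zero to multiples of $h^2$ preserves feasibility and changes the derivative by $O(h)$. We obtain an element of $X_N^0$ whose objective value is at most $J(w;y_{\rm d})+O(\sqrt h)$. Since $X_N^0\subset X\cap X_N$, the claim follows. ∎

**Lemma 5.2.** *For $0<\delta<1/2$, any $\delta$-separated set of states $(Sw)(t)\in L^2(\Omega)$, with $t\le T$ and $w$ taking values in $[-\varrho,\varrho]^2$, has at most $2^{O(\log^3(1/\delta))}$ elements.*

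*Proof.* The states are bounded and have the form

$$
\tfrac1{10}\int_0^T\mathrm e^{-rA}\big(\chi_{\Omega_u}\tilde u(r)+\chi_{\Omega_v}\tilde v(r)\big)dr,\qquad|\tilde u|,|\tilde v|\le\varrho .
$$

Omit an initial interval of length proportional to $\delta$, at the price of an error $\delta/8$. Split the rest into $O(\log(1/\delta))$ intervals $[a,2a]$. On such an interval, with $c:=3a/2$,

$$
\mathrm e^{-rA}=\sum_{j\ge0}\Big(\frac{c-r}c\Big)^j\frac{(cA)^j\mathrm e^{-cA}}{j!}.
$$

By the spectral theorem, the $j$-th term has norm at most $3^{-j}$. Truncating after $O(\log(1/\delta))$ terms shows that all states lie within $\delta/4$ of one subspace of dimension $O(\log^2(1/\delta))$. A volume comparison in this subspace proves the claim. ∎

**Theorem 5.3.** *Given a target and $\varepsilon=2^{-L}$, one can compute an $\varepsilon$-optimal control $w\in X$, and $\operatorname{val}(y_{\rm d})$ up to the error $\varepsilon$, in time $2^{O(L^3)}|y_{\rm d}|^{O(1)}$.*

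*Proof.* Take $N$ to be a large multiple of $\varepsilon^{-2}$, and put $\delta:=N^{-2}$. Elements of $X_N^0$ are sequences of nodal values in which consecutive values lie on a common coordinate axis. We build them from left to right.

At each stage, extend all retained sequences in all possible ways. Among the sequences with the same last value, proceed in order of increasing accumulated cost. Retain a sequence only if its current state has distance greater than $\delta$ from the states of those retained before it. There are $O(N^4)$ possible last values, so Lemma 5.2 bounds the number of retained sequences by $2^{O(\log^3N)}$.

For each discarded sequence, there is a retained one with the same last value, no larger cost, and a state within $\delta$. The semigroup is contractive and all states are bounded. Replacing the former sequence by the latter therefore changes the cost of any continuation by $O(\delta)$. By induction, the best retained sequence at the last stage is $O(N\delta)$-optimal in $X_N^0$. Lemma 5.1 gives the required accuracy.

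For the implementation, truncate the eigenfunction expansion of $\zeta$ after $N^2$ terms. This changes $J$ on $X_N^0$ by $O(1/N)$ and does not affect the proof of Lemma 5.2. Costs and distances can then be evaluated to accuracy $\delta/4$ in time polynomial in $N$ and $|y_{\rm d}|$. These errors change only the constants above. ∎

By Lemma 5.1, both bounds carry over to the discretized problem with its $2^{N+1}$ branches. Its optimal value can be found up to $O(N^{-1/2})$ in time $N^{O(\log^2N)}|y_{\rm d}|^{O(1)}$. Under ETH, $\log^2N$ cannot be replaced by $\log^{2-\delta}N$ for any $\delta>0$.

## 6 Final remarks

Under ETH, solving (P) globally to accuracy $\varepsilon$ has complexity $\exp((\log\frac1\varepsilon)^{3+o(1)})$. With $1/\varepsilon$ given in unary, the problem is then neither solvable in polynomial time nor NP-hard. Enumeration of the branches is thus far from necessary. On the other hand, no deterministic relaxation or multistart method with polynomial total work can guarantee near-optimal values for all targets.

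These statements are asymptotic and concern the worst case. The hard targets vary on very short time scales, and nothing is claimed about the particular target used in [9]. The algorithm of Section 5 serves to identify the exponent and is not proposed as a practical method. We have not tried to optimize the powers of $\log L$ in Section 4.
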